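# A short proof of the iteration bound of an interior-point method for CQP with a trigonometric kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the iteration bound of Touil, Chikouche and Benterki for their interior-point method for convex quadratic programming, with a smaller constant. As in their work, the kernel has a parameter $p\ge2$, the method starts from a strictly feasible point whose proximity is at most a threshold $\tau$, and the default step is used. Euler's series for the cotangent yields all the estimates on the kernel, and one Taylor inequality handles the step. If $3^{p/2}\tau=\mathcal O(n)$, which for fixed $p$ just means $\tau=\mathcal O(n)$, we obtain $\mathcal O\big((p+1)n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$ iterations for large updates. If also $\tau=\mathcal O(1)$, we obtain $\mathcal O\big(p^2\sqrt n\log\frac n\varepsilon\big)$ for small updates. The constants do not depend on $p$. For the default step, this uniformity fails if no restriction is placed on $p$.

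**Subject Classification (2010):** 90C20, 90C25, 90C51.

**Keywords:** Convex quadratic programming, Interior-point methods, Kernel functions, Iteration bound.

## 1. Introduction

Consider the convex quadratic programming (CQP) problem and its dual,

$$(PQ)\ \begin{cases}\min\ c^Tx+\frac12x^TQx\\ Ax=b,\\ x\ge0,\end{cases}\qquad\qquad (DQ)\ \begin{cases}\max\ b^Ty-\frac12x^TQx\\ A^Ty+z-Qx=c,\\ z\ge0,\end{cases}$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric positive semidefinite. We assume throughout:

$(H_1)$: $\operatorname{rank}A=m$.

$(H_2)$: There is a strictly feasible point, that is, a feasible triple $(x,y,z)$ with $x,z>0$.

Products, quotients and square roots of vectors are taken componentwise, and $e$ is the all-ones vector. A feasible triple is optimal when $xz=0$. Interior-point methods (IPMs) approach such a triple along the central trajectory $xz=\mu e$, $\mu\downarrow0$, and a kernel function (KF) supplies both the search direction and the measure of proximity to that trajectory.

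Peng, Roos and Terlaky [8] analysed IPMs built on self-regular KFs. Bai, El Ghami and Roos [2] gave what is now the standard scheme of analysis, which Lesaja and Roos [6] extended to $P_*(\kappa)$ complementarity problems. Trigonometric KFs were studied for linear programming in [3, 5], and a parametric KF for CQP in [4].

Touil, Chikouche and Benterki [9] applied this scheme to a KF containing the $p$-th power of a cotangent. With threshold $\tau\ge1$, update parameter $\theta\in(0,1)$ and accuracy $\varepsilon$, their main result [9, Theorem 3.1 and (2.14)] bounds the number of iterations by

$$\frac{122(6+p\pi^2)(p+1)}{p+2}\,\Phi_0^{\frac{p+2}{2(p+1)}}\,\frac{\log(n/\varepsilon)}{\theta},\qquad \Phi_0=\frac{n\theta+3^{\frac{p+5}2}n\tau+2\cdot3^{\frac{p+5}4}n\sqrt{2\pi\tau}}{1-\theta}.\tag{1.1}$$

We prove a sharper bound for the same algorithm and the same default step. It implies (1.1) for all $p\ge2$, $\tau\ge1$ and $\theta\in(0,1)$. We assume $\varepsilon\le n/2$ only to absorb the rounding of the number of outer iterations.

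The standard scheme verifies several differential inequalities involving three derivatives of the KF. It then estimates two inverse functions, derives a maximal step from a bound on the second derivative along the search direction, and invokes an extremal theorem for the update of $\mu$. We replace these steps as follows.

- The cotangent in the KF is a positive combination of functions $1/(t+a)$ with $a\ge0$. The estimates we need are read off from this series (Lemma 2.1).
- The update of $\mu$ is controlled by a pointwise inequality (Lemma 2.3).
- The default step stays in a region where $1/\hat\alpha$ bounds the second derivative of the KF, so Taylor's inequality gives the decrease directly (Lemma 3.1).

Several ingredients are known. Exponential convexity and counting steps through a power of the proximity function come from [8]. The default step and the conclusion of Lemma 3.1 are due to [2], and our proof of that lemma is the usual descent argument of smooth optimization [7]. Using the monotonicity of the barrier term when $\mu$ is updated is also a familiar device. We have not seen the cotangent series used in this setting. Apart from elementary calculus, Euler's classical series are the only results we use without proof.

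## 2. Search directions and the kernel function

Fix $p\ge2$ and put

$$\kappa=\frac{4\pi}{3^{(p+5)/2}}<1,\qquad \gamma=\frac{p+2}{2(p+1)}\in\Big(\frac12,\frac23\Big],\qquad h(t)=\cot\frac{\pi t}{2t+1}.$$

The KF of [9] is

$$\varphi(t)=\kappa\,\frac{t^2-1}{2}+\frac{h(t)^p-3^{-p/2}}{p},\qquad t>0.\tag{2.1}$$

Its derivative is $\varphi'(t)=\kappa t-\beta(t)$, where $\beta=-h^{p-1}h'$. Since $h(1)=1/\sqrt3$ and $h'(1)=-4\pi/27$, we have $\beta(1)=\kappa$ and $\varphi(1)=\varphi'(1)=0$.

For a strictly feasible point and $\mu>0$, let

$$v=\sqrt{xz/\mu},\qquad \Phi(v)=\sum_{i=1}^n\varphi(v_i),\qquad \sigma=\|\nabla\Phi(v)\|.$$

The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=-\mu v\nabla\Phi(v).\tag{2.2}$$

The scaled directions $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$ satisfy

$$d_x+d_z=-\nabla\Phi(v),\qquad d_x^Td_z=\frac{\Delta x^TQ\Delta x}{\mu}\ge0,\qquad\text{hence}\qquad\|d_x\|^2+\|d_z\|^2\le\sigma^2.\tag{2.3}$$

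The same computation and $(H_1)$ show that the homogeneous form of (2.2) has only the zero solution, so (2.2) is uniquely solvable. A step of length $\alpha$ preserves the linear constraints and gives

$$x^+=\frac xv(v+\alpha d_x),\qquad z^+=\frac zv(v+\alpha d_z),\qquad v^+=\sqrt{(v+\alpha d_x)(v+\alpha d_z)}.\tag{2.4}$$

When $\sigma>0$, the *default step* is

$$\hat\alpha=\frac1{\varphi''(r)},\qquad\text{where } r\in(0,1)\text{ solves }\varphi'(r)=-2\sigma.\tag{2.5}$$

Lemma 2.1 below shows that $\varphi'$ increases strictly from $-\infty$ to $0$ on $(0,1]$, so $r$ is well defined. This is the step of [9, Corollary 3.1], where $\sigma$ is written $2\delta$. It is not truncated at $1$.

> **Algorithm for CQP**
>
> **Input:** $\tau>0$, $\varepsilon>0$, $\theta\in(0,1)$, $\mu=1$, and a strictly feasible $(x,y,z)$ with $\Phi(v)\le\tau$.
>
> **While** $n\mu\ge\varepsilon$ (outer iteration):
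>
> 1. Set $\mu:=(1-\theta)\mu$ and recompute $v$.
> 2. **While** $\Phi(v)>\tau$ (inner iteration): solve (2.2), set $(x,y,z):=(x,y,z)+\hat\alpha(\Delta x,\Delta y,\Delta z)$, and recompute $v$.

As in [9], we count inner iterations, and we call the output, which has $n\mu<\varepsilon$ and $\Phi(v)\le\tau$, an *$\varepsilon$-solution*. Our upper bounds remain valid if $\hat\alpha$ is replaced by any step that keeps $x,z>0$ and decreases $\Phi$ at least as much.

It is convenient to measure proximity in units of $\kappa$:

$$\Psi=\Phi/\kappa,\qquad T=\tau/\kappa.$$

We assume from now on that $\tau\ge\kappa$, that is, $T\ge1$. This includes every $\tau\ge1$.

### 2.1 Properties of the kernel function

**Lemma 2.1.** *The function $-\beta'$ is positive and decreasing, and for all $t>0$,*

$$\beta(t)\ge(\pi t)^{-(p+1)},\qquad \beta(t)\le-t\beta'(t)\le(p+1)\beta(t).\tag{2.6}$$

**Proof.** We use Euler's formulas (see [1, Chapter 5])

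$$\pi\cot\pi u=\lim_{J\to\infty}\sum_{|j|\le J}\frac1{u+j}\quad(u\notin\mathbb Z),\qquad\sum_{j\in\mathbb Z}\frac1{(2j+1)^2}=\frac{\pi^2}4.$$

Subtract from the first formula its value at $u=\frac12$, which is zero, and put $u=t/(2t+1)$. This gives $h=h_1$, where

$$h_k(t)=\frac1\pi\sum_{j\in\mathbb Z}\frac1{(2j+1)^2\,(t+a_j)^k},\qquad a_j=\frac j{2j+1}\ge0.$$

These series converge locally uniformly for $t>0$. Each $h_k$ is positive and decreasing, and $h_k'=-kh_{k+1}$. Since $0<t/(t+a_j)\le1$, with equality for $j=0$,

$$\frac1\pi\le t^{k+1}h_{k+1}(t)\le t^kh_k(t)\le\frac\pi4.$$

Hence $\beta=h_1^{p-1}h_2\ge\pi^{-p}t^{-(p+1)}\ge(\pi t)^{-(p+1)}$. Next,

$$-\beta'=(p-1)h_1^{p-2}h_2^2+2h_1^{p-1}h_3$$

is positive and decreasing, because $p\ge2$. Finally,

$$-\frac{t\beta'}{\beta}=(p-1)\frac{th_2}{h_1}+2\,\frac{th_3}{h_2}$$

lies between $4(p+1)/\pi^2>1$ and $p+1$. ∎

**Lemma 2.2.** *The function $\varphi''$ is decreasing, and for all $s,t>0$:*

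*(i)* $\kappa(t-1)^2\le2\varphi(t)\le\varphi'(t)^2/\kappa$;

*(ii)* $\varphi(\sqrt{st})\le\frac12\big(\varphi(s)+\varphi(t)\big)$.

**Proof.** By Lemma 2.1, $\varphi''=\kappa-\beta'$ is decreasing and exceeds $\kappa$. Taylor's formula at $1$ gives the left inequality in (i). Taylor's formula at $t$ gives the right one:

$$0=\varphi(1)\ge\varphi(t)+\varphi'(t)(1-t)+\frac\kappa2(1-t)^2\ge\varphi(t)-\frac{\varphi'(t)^2}{2\kappa}.$$

By (2.6), $(t\varphi')'=2\kappa t-(\beta+t\beta')>0$. So $u\mapsto\varphi(\exp u)$ is convex, which is (ii). ∎

Summing (i) over the coordinates gives

$$\|v-e\|\le\sqrt{2\Psi(v)},\qquad \sigma\ge\kappa\sqrt{2\Psi(v)}.\tag{2.7}$$

In particular, the duality gap of an $\varepsilon$-solution satisfies

$$x^Tz=\mu\|v\|^2<\varepsilon\big(1+\sqrt{2T/n}\big)^2.\tag{2.8}$$

An update of $\mu$ replaces $v$ by $\lambda v$, where $\lambda=(1-\theta)^{-1/2}$.

**Lemma 2.3.** *If $\Psi(v)\le T$, then*

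$$\Psi(\lambda v)\le\Psi_0:=\frac{T+2n\theta}{1-\theta}.$$

**Proof.** Let $K=\kappa/2+3^{-p/2}/p$. Since $3^{-p/2}=\frac{9\sqrt3}{4\pi}\kappa<2\kappa$, we have $K\le2\kappa$. Now $\varphi(t)+K=\kappa t^2/2+h(t)^p/p$, and $h$ is positive and decreasing. Therefore

$$\varphi(\lambda t)+K\le\lambda^2\big(\varphi(t)+K\big).$$

Sum over the coordinates, divide by $\kappa$, and use $\lambda^2-1=\theta/(1-\theta)$. ∎

## 3. Complexity of the algorithm

We first estimate the effect of one inner iteration.

**Lemma 3.1.** *If $\sigma>0$, the default step keeps $x^+,z^+>0$, and*

$$\Phi(v^+)\le\Phi(v)-\frac{\hat\alpha\sigma^2}{4}.$$

**Proof.** On $[r,\infty)$ we have $\varphi''\le\varphi''(r)=1/\hat\alpha$. Since $\varphi'(v_i)\ge-\sigma>\varphi'(r)$, each $v_i$ exceeds $r$, and

$$\sigma\le\varphi'(v_i)-\varphi'(r)\le\frac{v_i-r}{\hat\alpha}.$$

Thus $v_i-\hat\alpha\sigma\ge r$. By (2.3), the points $v$, $v+\hat\alpha d_x$ and $v+\hat\alpha d_z$ all lie in $[r,\infty)^n$, so $x^+,z^+>0$ by (2.4). For $d\in\{d_x,d_z\}$, Taylor's inequality on this convex set gives

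$$\Phi(v+\hat\alpha d)\le\Phi(v)+\hat\alpha\,\nabla\Phi(v)^Td+\frac{\hat\alpha}{2}\|d\|^2.$$

Average these two inequalities. By (2.4), Lemma 2.2(ii) and (2.3),

$$\Phi(v^+)\le\Phi(v)-\frac{\hat\alpha\sigma^2}{2}+\frac{\hat\alpha\sigma^2}{4}.\qquad∎$$

**Lemma 3.2.** *Every inner iteration decreases $\Psi^\gamma$ by at least $\dfrac1{88(p+1)}$.*

**Proof.** Write $\Psi=\Psi(v)$ and $\Psi^+=\Psi(v^+)$. Since $\Psi>T\ge1$, (2.7) gives $\sigma>\kappa$. Hence $\beta(r)=2\sigma+\kappa r$ lies between $\kappa$ and $3\sigma$. By (2.6) we have $1/r\le\pi\beta(r)^{1/(p+1)}$ and, as $r<1$,

$$\frac1{\hat\alpha}=\kappa-\beta'(r)\le(p+2)\frac{\beta(r)}r\le\pi(p+2)(3\sigma)^{2\gamma}.$$

Lemma 3.1 and (2.7) now give

$$\Psi-\Psi^+\ge\frac{\sigma^{2-2\gamma}}{4\pi(p+2)\,9^\gamma\kappa}\ge\frac{\kappa^{1-2\gamma}\,\Psi^{1-\gamma}}{2\pi(p+2)\,18^\gamma}\ge\frac{\Psi^{1-\gamma}}{14\pi(p+2)},$$

because $\kappa^{1-2\gamma}\ge1$ and $18^\gamma\le18^{2/3}<7$. By concavity of $s\mapsto s^\gamma$,

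$$\Psi^\gamma-(\Psi^+)^\gamma\ge\gamma\Psi^{\gamma-1}(\Psi-\Psi^+)\ge\frac1{28\pi(p+1)}>\frac1{88(p+1)}.\qquad∎$$

**Theorem 3.1.** *Let $p\ge2$, $\tau\ge\kappa$, $0<\theta<1$ and $0<\varepsilon\le n/2$. The algorithm reaches an $\varepsilon$-solution in at most*

$$88(p+1)\left(\frac{\tau/\kappa+2n\theta}{1-\theta}\right)^{\frac{p+2}{2(p+1)}}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil\tag{3.1}$$

*inner iterations. This number is smaller than (1.1).*

**Proof.** Since $1-\theta<\exp(-\theta)$, there are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ outer iterations. After each update of $\mu$ we have $\Psi\le\Psi_0$, by Lemma 2.3. As $\Psi$ is nonnegative, Lemma 3.2 allows at most $88(p+1)\Psi_0^\gamma$ inner iterations before the next update. This proves (3.1).

For the comparison, $3^{(p+5)/2}\tau=4\pi T$ and $T\ge1$ give

$$\Phi_0\ge\frac{4\pi nT}{1-\theta}\ge\Psi_0.$$

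The ceiling costs at most a factor $2$, because $\theta^{-1}\log(n/\varepsilon)\ge\log2>\frac12$. Finally, $2\cdot88<122\cdot3\le122(6+p\pi^2)/(p+2)$. ∎

We now specialize to the two usual update regimes.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that $3^{p/2}\tau=\mathcal O(n)$. Then the following bounds hold, with constants independent of $p$.*

*(i) Large updates: for fixed $\theta\in(0,1)$, the number of iterations is $\mathcal O\big((p+1)n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$.*

*(ii) Small updates: for $\tau=\mathcal O(1)$ and $\theta=\Theta(1/\sqrt n)$ with $\theta\le\frac12$, it is $\mathcal O\big(p^2\sqrt n\log\frac n\varepsilon\big)$.*

**Proof.** The hypothesis says that $T=\mathcal O(n)$, so (i) follows from (3.1).

For (ii), concavity of $\varphi'$ gives $\varphi'(t)\le\varphi''(1)(t-1)$, and (2.6) gives $\varphi''(1)\le(p+2)\kappa$. Let $\Psi(v)\le T$ and $w=(\lambda-1)v$. Integrating from $v_i$ to $\lambda v_i$ and summing, we get

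$$\Psi(\lambda v)-\Psi(v)\le(p+2)\Big(\|w\|\,\|v-e\|+\frac12\|w\|^2\Big).$$

By (2.7), $\|v-e\|\le\sqrt{2T}$ and $\|w\|\le(\lambda-1)(\sqrt n+\sqrt{2T})=\mathcal O(1)$. Thus $\Psi(\lambda v)\le T+\mathcal O(p\sqrt T)$, and concavity gives

$$\Psi(\lambda v)^\gamma\le T^\gamma+\mathcal O\big(p\,T^{\gamma-1/2}\big)=T^\gamma+\mathcal O(p).$$

The last equality holds because $\gamma-\frac12=\frac1{2(p+1)}$ and $T\le3^{(p+1)/2}\tau$.

Within an outer iteration, every inner iteration except the last leaves $\Psi^\gamma>T^\gamma$. By Lemma 3.2 there are therefore $\mathcal O(p^2)$ of them. The number of outer iterations is $\mathcal O(\sqrt n\log\frac n\varepsilon)$. ∎

For every fixed $p$, the hypothesis of Corollary 3.1 is just $\tau=\mathcal O(n)$, as in [9]. It also holds for the threshold $\tau=\sqrt n$ of the algorithm in [9] together with $p=\frac12\log n-1$, provided $\log n\ge6$, since then $3^{p/2}\le n^{(\log3)/4}\le\sqrt n$. For this choice $n^\gamma=\exp(1)\sqrt n$, and (i) becomes

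$$\mathcal O\Big(\sqrt n\,\log n\,\log\frac n\varepsilon\Big).\tag{3.2}$$

## 4. Comments

The asymptotic bounds are stated in [9] without a condition linking $p$, $\tau$ and $n$. The following lower bound, which is not used above, shows that some such condition is needed when $p$ varies.

**Proposition 4.1.** *Let $\tau\ge\kappa$. If the algorithm starts with $xz=e$ and always takes the default step, it performs at least*

$$\sqrt{2T}\,\log\frac{n}{\varepsilon\,(1+\sqrt{2T/n})^2}$$

*inner iterations.*

**Proof.** From (2.3), (2.4) and $\varphi'(t)\le\kappa t$ we get $\|v^+\|^2\ge(1-\kappa\hat\alpha)\|v\|^2$. By (2.6) and (2.7),

$$1/\hat\alpha\ge-\beta'(r)\ge\beta(r)\ge2\sigma\ge2\kappa\sqrt{2T}.$$

So an inner iteration multiplies $x^Tz$ by at least $1-\frac1{2\sqrt{2T}}\ge\exp(-1/\sqrt{2T})$. Updates of $\mu$ leave $x^Tz$ unchanged. This quantity starts at $n$ and ends below the bound (2.8). ∎

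Such starting points exist for any $A$ and $Q$: take $b=Ae$, $c=e-Qe$, $x=z=e$ and $y=0$. We draw two conclusions for the default step.

- For $\tau=n$, $p=\frac12\log n-1$ and $\varepsilon=1/n$, we have $T=\Theta(n^{1+(\log3)/4})$, and the method needs $\Omega(n^{0.63})$ iterations. Thus (3.2), which holds for $\tau=\sqrt n$, does not extend to all $\tau=\mathcal O(n)$.
- For fixed $n$ and $\tau=1$, the method needs $\Omega(3^{p/4}\log\frac1\varepsilon)$ iterations once $\varepsilon$ is small enough in terms of $p$. Thus neither bound of Corollary 3.1 holds uniformly over all $p$ and $n$ without a restriction. The explicit bounds (1.1) and (3.1) are unaffected, because $\Phi_0$ and $\Psi_0$ contain the factor $3^{p/2}$.
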